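# Discontinuous Dynamics in Optimal Variance Adaptation with a Slowly Diffusing Prior

Claude

*Autonomous unpublished manuscript*

An observer who believes that the variance of its input drifts gradually might be expected to revise its estimate gradually. Here we test this expectation on the Bayesian estimator of DeWeese and Zador (1998) for a gaussian signal whose standard deviation diffuses. We find the whole response of the adapted estimator to a step, in the limit of slow diffusion. The response to an increase is always continuous. The response to a decrease is continuous up to a critical ratio of standard deviations, which lies between 4 and 10, and beyond that ratio it has exactly one jump. For sufficiently large ratios the familiar asymmetry is reversed: any given fraction of the step is covered sooner after a decrease than after an increase. For exponential-power signals, and priors in which a power of the standard deviation diffuses, we determine which models produce jumps and in which direction.

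## 1 Introduction

Sensory neurons adjust to the variance of their input, and the standard way to watch them do so is to step the variance from one value to another (Smirnakis, Berry, Warland, Bialek, & Meister, 1997). The time course that follows is often compared with that of an ideal observer (Wark, Fairhall, & Rieke, 2009). To interpret such a comparison, one must know which time courses a given belief about the world can produce.

DeWeese and Zador (1998) studied observers who expect the standard deviation either to switch or to diffuse. For diffusion, they calculated the first time step of the response and found it larger after an increase than after a decrease. They simulated the remainder for a fourfold step and obtained two monotonic curves that eventually cross. Later analytical work has treated a changing mean and a two-valued variance (Conti & Mora, 2022), or has approximated the posterior of a diffusing intensity by a single gaussian (Mora & Nemenman, 2019). To our knowledge, the step response for a diffusing standard deviation has not been solved, and nobody has asked whether it is continuous.

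Two other lines of work bear on this question. Filters with small noise are known to reduce to least-action problems (Mortensen, 1968; Hijab, 1984; Reddy, Budhiraja, & Apte, 2021), and our Result 1 is a version of that reduction. Similar problems describe populations under selection and mutation. There, concavity assumptions make the dominant trait move smoothly (Mirrahimi & Roquejoffre, 2016), while calculations with characteristics show that other smooth fitness functions can make it jump (Saakian, Rozanova, & Akmetzhanov, 2008; see also arXiv:0908.2290). These results do not determine what the variance estimator does.

Here we answer the question for slow diffusion. First we express the step response through one explicit integral. We then show that for a gaussian signal there is a sharp threshold for a single downward jump, and that for large steps this jump overtakes the upward response. Finally, we consider other priors and other signal distributions. All proofs are in the appendix.

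## 2 General Framework

**2.1 The Estimator and the Probe.** The estimator assumes that

$$s_i=\sigma_i y_i, \tag{2.1}$$

where the $y_i$ are independent with density $f$. We always take $f$ to be *admissible*: even, continuous, and positive, with $-\ln f(e^v)$ strictly convex in $v$ and $\langle|\ln f(\lambda y)|\rangle<\infty$ for all $\lambda>0$. Examples are Student's densities and the exponential-power densities

$$f(y)\propto \exp(-|y|^n/n),\qquad n>0. \tag{2.2}$$

The scale $\sigma$ is proportional to the standard deviation when the latter exists.

Under the prior, $x=\sigma^p/p$ (or $x=\ln\sigma$ if $p=0$) takes a gaussian random walk with step variance $\epsilon^2$. The walk is reflected at two fixed, positive, finite values of $\sigma$. The diffusion model of DeWeese and Zador has $n=2$, $p=1$, and $\epsilon^2=2D\Delta t$. The estimator computes the exact posterior $P(\sigma_i|s_{j\le i})$, whose mean we call $\bar\sigma_i$.

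We probe it with data whose true scale is $a$ for $i\le0$ and $b$ for $i\ge1$. Both values lie between the reflecting walls. We call the larger one $\sigma_{high}$ and the smaller $\sigma_{low}$, and put $r=\sigma_{high}/\sigma_{low}>1$. The estimator starts from any distribution at step $-N$. By *slow diffusion* we mean the limit $\epsilon\to0$ with $\epsilon N\to\infty$, so that the estimator is adapted when the step arrives. Time is measured by $t=\epsilon i$.

**2.2 The Limit of Slow Diffusion.** When the true scale is $b$, the mean log likelihood lost per sample by assuming $\sigma$ is

$$K_b(\sigma)=\ln(\sigma/b)+\langle\ln f(y)-\ln f(by/\sigma)\rangle. \tag{2.3}$$

This is strictly convex in $\ln\sigma$, with minimum zero at $b$. We treat functions of $\sigma$ as functions of $x$ when convenient. To a path $\gamma$ of $x$ between the walls we assign the action

$$J_t(\gamma)=W(\gamma(0))+\int_0^t\left[\tfrac12\dot\gamma^2+K_b(\gamma)\right]dt',\qquad W(x)=\left|\int_{x(a)}^{x}\sqrt{2K_a}\,dx'\right|. \tag{2.4}$$

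Let $\Sigma(t)$ be the set of values of $\sigma$ at which minimizers of $J_t$ end, and let $\Gamma=\{(t,\sigma):t\ge0,\ \sigma\in\Sigma(t)\}$.

**Result 1.** *Except at countably many times, $\Sigma(t)$ is a single point $\hat\sigma(t)$. It moves monotonically from $a$ and tends to $b$, and its jumps occur exactly at the exceptional times. With probability one, for all $\delta,t_1>0$, the posterior probability that $(\epsilon i,\sigma_i)$ is farther than $\delta$ from $\Gamma$ tends to zero under slow diffusion, uniformly in $0\le i\le t_1/\epsilon$.*

In particular, $\bar\sigma_{\lfloor t/\epsilon\rfloor}\to\hat\sigma(t)$ away from jumps, both on single trials and on average. We call $\hat\sigma$ the *response*. Whenever we let $r\to\infty$, the limit of slow diffusion is taken first.

## 3 Examples

**3.1 The Exact Time Course.** Consider the signals of equation 2.2, and define

$$\kappa=p/n,\qquad L=n\ln(a/b),\qquad V(u)=e^{-u}-1+u,\qquad c(u)=\frac1{1-e^{-u}}.$$

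We label each $\sigma$ between $b$ and $a$ by $m=n\ln(\sigma/b)$, or equivalently by $E=V(m)$, which runs from $0$ to $E_0=V(L)$. Set

$$T(E)=\frac{b^p}{\sqrt n}\int_m^L e^{\kappa l}c(l)\,\psi\big((l-E)c(l)\big)\,dl,\qquad \psi(\rho)=\frac{\rho^{-\kappa-1}|\rho-1|}{\sqrt{2(\rho-1-\ln\rho)}}, \tag{3.1}$$

with $\psi(1)=1$.

**Result 2.** *For the signals of equation 2.2 and any real $p$, the set $\Sigma(t)$ consists of the values of $\sigma$ whose labels maximize*

$$Q_t(E)=\int_E^{E_0}[t-T(E')]\,dE',\qquad 0\le E\le E_0. \tag{3.2}$$

*Every maximizer satisfies $T(E)=t$. The response has a jump if and only if $T'>0$ somewhere.*

When $T$ is decreasing, the response is therefore its inverse function. Otherwise equation 3.2 cuts across the fold, as in Maxwell's equal-area rule.

Differentiating equation 3.1 at $E_0$ gives the initial slope of the response, $a^{1-p}[(b/a)^n-1]/\sqrt n$. For $p=1$, the upward response starts $r^n$ times faster than the downward one. DeWeese and Zador obtained $r^{n+1}$ for a posterior that starts as a point mass. The adapted posterior has a width that depends on $a$, which accounts for the difference.

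**3.2 Gaussian Signal with Diffusing Standard Deviation.** We now return to the original model.

**Result 3.** *Let $n=2$ and $p=1$.*

*(a) The upward response is continuous for every $r$.*

*(b) There is a constant $r_c$, with $4<r_c<10$, such that the downward response is continuous for $r\le r_c$ and has exactly one jump for $r>r_c$.*

*(c) Fix $r>r_c$, and let the jump go from $\sigma_+$ to $\sigma_-$ at time $t_*$. For $0<\delta<(\sigma_+-\sigma_-)/2$, let $i_+$ and $i_-$ be the first steps $i\ge0$ at which $\bar\sigma_i\le\sigma_+-\delta$ and $\bar\sigma_i\le\sigma_-+\delta$, respectively. Under slow diffusion, $\epsilon i_\pm\to t_*$ with probability one, while $i_--i_+$ stays bounded in probability.*

*(d) As $r\to\infty$,*

$$t_*\sim\sigma_{high}\frac{\ln\ln r}{2\ln r},\qquad \frac{\sigma_+}{\sigma_{high}}\to1,\qquad \frac{\sigma_-}{\sigma_{low}}\to1. \tag{3.3}$$

*For each fixed $0<\theta<1$, the time the downward response takes to cover a fraction $\theta$ of the step, divided by the corresponding upward time, tends to zero.*

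A rough numerical evaluation of equation A.8 gives $r_c\approx8.8$, but only the bounds in part (b) are proved. The fourfold step simulated by DeWeese and Zador lies below the threshold.

Part (c) shows that the jump is abrupt even on the scale of single samples. The estimator waits for a number of samples proportional to $1/\epsilon$ and then crosses the gap in a number that does not grow. Part (d) shows that for very large steps the downward response is essentially finished when the upward response has covered a vanishing fraction of the step. This happens although the upward response starts $r^2$ times faster.

**3.3 Other Priors.** The observer might instead expect the variance, the logarithm of $\sigma$, or some other power to diffuse. Whether it can jump depends only on $p/n$.

**Result 4.** *For the signals of equation 2.2, the responses are as follows. "Threshold" means that there is a finite critical ratio greater than one, and that the response has a jump if and only if $r$ exceeds it.*

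| Prior | Upward step | Downward step |
|---|---|---|
| $p>0$ | continuous for all $r$ | threshold |
| $-n\le p\le0$ | continuous for all $r$ | continuous for all $r$ |
| $p<-n$ | threshold | continuous for all $r$ |

For a gaussian signal, a diffusing variance gives downward jumps, whereas a diffusing log variance or precision $1/\sigma^2$ gives none.

**3.4 Other Signal Distributions.** When $\sigma$ itself diffuses, the downward jump does not require light tails.

**Result 5.** *Let $p=1$, let $f$ be any admissible density, and let $0<\delta<1/2$. For all sufficiently large $r$, the downward response passes over the whole interval $[\delta\sigma_{high},(1-\delta)\sigma_{high}]$ in one jump.*

## 4 Discussion

**4.1 Main Result.** A prior with slow, continuous dynamics can produce a discontinuous estimate. For a gaussian signal with a slowly diffusing standard deviation, this happens after sufficiently large decreases and never after increases. The initial rates of adaptation can then be a poor guide to which response finishes first.

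**4.2 Intuition Behind the Main Result.** The estimator can explain a step only by a history that is unlikely under its prior, and it accepts as much of that history as the new data justify. After an increase in a gaussian signal, the penalty for underestimating $\sigma$ grows like $1/\sigma^2$. This is convex, so the first part of a revision is the most valuable, and the revision is made a little at a time.

After a large decrease, the penalty for overestimating $\sigma$ grows only like $\ln\sigma$. This is concave: going halfway gains at most $\ln2$ per sample, while going the whole way gains about $\ln r$. Two explanations therefore compete, one in which little has changed and one in which the whole change has occurred. The jump comes when the second overtakes the first.

**4.3 Connection with Experiment.** An abrupt, delayed change in a neuron's state of adaptation might be read as evidence that the neuron expects a switching world. Result 3 shows that a diffusive prior can produce the same observation. It also suggests a test: as the step grows, abrupt changes should appear beyond a definite ratio, after decreases only, and at a latency that varies little between trials relative to its mean. Within the models of Result 4, the presence and direction of jumps constrain which quantity the observer expects to diffuse.

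These predictions are asymptotic. We have not bounded how small $\epsilon$ must be for a jump to be visible, and the reversal in Result 3(d) develops only logarithmically in $r$.

## Appendix: Proofs

**A.1 The Limit of Slow Diffusion (Result 1).**

*Minimizers.* Minimizers of $J_t$ exist by the Arzelà–Ascoli theorem and lower semicontinuity. Call the minimum $J^*(t)$. Clipping a path to the interval between $a$ and $b$ lowers its action. So does freezing it when it first attains its closest approach to $b$. A minimizer therefore stays between $a$ and $b$, and its end point $\xi$ is its closest point to $b$. Truncating it, or extending it by a constant, gives

$$J^*(t')\le J^*(t)+(t'-t)K_b(\xi)\qquad\text{for all }t'\ge0.$$

Thus $J^*$ is concave and Lipschitz, with supergradient $K_b(\xi)$ at $t$. This proves monotonicity, and uniqueness of $\xi$ off a countable set. Also $tK_b(\xi)\le J^*(t)\le W(b)$, so $\xi\to b$ as $t\to\infty$.

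The same compactness argument gives the following property:

(∗) If $t_k\to t$ and $J_{t_k}(\gamma_k)-J^*(t_k)\to0$, then all limits of the end points $\gamma_k(t_k)$ lie in $\Sigma(t)$.

In particular $\Gamma$ is closed, so the response is continuous exactly where $\Sigma(t)$ is a single point.

*The past.* Let $W_\tau(x,x')$ be the minimum of $\int_{-\tau}^0(\frac12\dot\gamma^2+K_a)$ over paths from $x$ to $x'$. We claim that $W_\tau(x,x')\to W(x)+W(x')$ uniformly as $\tau\to\infty$. For the upper bound, travel to $a$ at speed $\sqrt{2K_a+\eta^2}$, wait there, and travel to $x'$ in the same way. The travel takes time $O(1/\eta)$ and costs at most $W(x)+W(x')+O(\eta)$. For the lower bound, a path of bounded action must visit a point where $K_a=O(1/\tau)$, and $\frac12\dot\gamma^2+K_a\ge\sqrt{2K_a}\,|\dot\gamma|$ everywhere.

Now consider the total action on $[-\tau,t]$, with potential $K_a$ before time zero and $K_b$ afterward. By the claim and (∗), we can fix $\tau$ so that, for every prescribed starting point and every $t\le t_1$, its minimizers end within $\delta/2$ of $\Gamma$.

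*The data.* Put $\ell(s,x)=\ln\sigma-\ln f(s/\sigma)$. By convexity in $\ln\sigma$, both $|\ell|$ and its Lipschitz constant in $x$ are bounded between the walls by an integrable function $\Lambda(s)$. Fix data that obey the strong law of large numbers, in both directions of time, for $\Lambda$ and for $\ell(\cdot,x)$ at every rational $x$. Almost all data do.

Let $i_0=-\lceil\tau/\epsilon\rceil$, which exceeds $-N$ for small $\epsilon$. The posterior is a mixture of the posteriors conditioned on $x_{i_0}$. By compactness, it suffices to treat these along sequences with $x_{i_0}\to x$ and $\epsilon i\to t$.

The prior path can be written as $x_k=R(x_{i_0}+w(\epsilon(k-i_0)))$. Here $w$ is $\sqrt\epsilon$ times a Brownian motion on $[0,\tau+t_1+1]$, and $R$ folds the line onto the interval between the walls. The data reweight $w$ by $e^{-\Phi_\epsilon(w)/\epsilon}$, where

$$\Phi_\epsilon(w)=\epsilon\sum_{i_0<k\le i}\ell(s_k,x_k).$$

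These functionals are uniformly bounded and uniformly Lipschitz in the supremum norm. Approximating $\gamma=R(x+w(\cdot+\tau))$ by step functions shows that they converge pointwise to

$$\Phi(w)=\int_{-\tau}^0K_a(\gamma)+\int_0^tK_b(\gamma)+\text{constant}.$$

We use Schilder's theorem and Varadhan's lemma (Dembo & Zeitouni, 1998, sections 5.2 and 4.3). The first says that $w$ obeys a large deviation principle with speed $1/\epsilon$ and rate $\frac12\int\dot w^2$, whose level sets are compact. The second implies that reweighting by $e^{-\Phi/\epsilon}$, for bounded continuous $\Phi$, leaves exponentially small probability outside any neighborhood of the minimizers of $\frac12\int\dot w^2+\Phi$.

The same conclusion holds for $\Phi_\epsilon$. Indeed, $|\Phi_\epsilon-\Phi|$ is eventually as small as we wish on a suitable neighborhood of any level set. The complement of that neighborhood has prior probability at most $e^{-C/\epsilon}$, with $C$ as large as we wish.

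Since $R$ is 1-Lipschitz and is the identity between the walls, the minimizing $w$ give minimizers $\gamma$ of the total action. These end within $\delta/2$ of $\Gamma$, which completes the proof.

**A.2 The Exact Time Course (Result 2).** With $u=n\ln(\sigma/b)$, we have

$$K_b=V(u)/n,\qquad K_a=V(u-L)/n,\qquad dx=(b^p/n)e^{\kappa u}du.$$

Suppose a minimizer ends at the point labeled $E$. Along it $K_b\ge E/n$, so $\frac12\dot\gamma^2+K_b\ge E/n+\sqrt{2(K_b-E/n)}\,|\dot\gamma|$. Hence

$$J^*(t)\ge \frac{Et}n+G(E),\qquad G(E)=\int\sqrt{2\min\{K_a,(K_b-E/n)_+\}}\;dx, \tag{A.1}$$

where the integral is over the interval between $a$ and $b$.

The function $V(u)-V(u-L)=L-(e^L-1)e^{-u}$ is monotonic. Therefore $0<K_b-E/n<K_a$ holds in this interval exactly for $u$ between $m$ and $z(L)$, where $e^{z(l)}=(e^l-1)/(l-E)$. Differentiating the integrand of $G$ in $E$ and using Tonelli's theorem gives $G(E)=\frac1n\int_E^{E_0}T$, with

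$$T(E)=\frac{b^p}{\sqrt n}\left|\int_m^{z(L)}\frac{e^{\kappa u}\,du}{\sqrt{2(V(u)-E)}}\right|. \tag{A.2}$$

To see that this agrees with equation 3.1, substitute $u=z(l)$ and write $\rho=(l-E)c(l)$. Then

$$z(m)=m,\qquad e^{z}=e^l/\rho,\qquad z'=c(l)(1-1/\rho),\qquad V(z)-E=\rho-1-\ln\rho.$$

Since $\rho-1=c(l)(V(l)-E)$, we have $\rho\ge1$ for a downward step and $0<\rho\le1$ for an upward step.

By equation 3.1, $T$ is analytic and positive on $(0,E_0)$, vanishes at $E_0$, and diverges at $0$. Since $Q_t'=T-t$, every maximizer of $Q_t$ has $T(E)=t$. For such an $E$, the path that runs from $z(L)$ to $m$ at speed $|\dot\gamma|=\sqrt{2(K_b-E/n)}$ takes time $t$, and its action is $Et/n+G(E)=(E_0t-Q_t(E))/n$. Together with equation A.1, this identifies $\Sigma(t)$.

If $T'\le0$ throughout, then $Q_t$ is strictly concave by analyticity, and there is no jump. If $T'>0$ on an interval, then $Q_t$ is strictly convex there for every $t$, and the response must skip that interval.

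**A.3 Other Priors (Result 4).**

*The function $\psi$.* Write $\psi=\rho^{-\kappa-1/2}M^{-1/2}$, where

$$M(\rho)=\frac{2\rho(\rho-1-\ln\rho)}{(\rho-1)^2}=\int_0^1\frac{2v\rho\,dv}{1-v+v\rho}.$$

The integral shows that $M$ increases, with $M(1)=1$ and $M(\infty)=2$. It also shows that $M$ is analytic off $(-\infty,0]$, is positive on $(0,\infty)$, and preserves the upper half-plane. Any function with these three properties satisfies

$$\frac{M'(\rho)}{M(\rho)}=\int_0^\infty\frac{\chi(v)\,dv}{(\rho+v)^2},\qquad \chi(v)=\frac1\pi\arg M(-v+i0)$$

(Schilling, Song, & Vondraček, 2012, theorems 6.2 and 6.10, with Stieltjes inversion). Here $M(-v+i0)$ is a positive multiple of $v+1+\ln v+i\pi$, so $\chi$ decreases from 1 to 0. It follows that

$$\alpha_k(\rho)\equiv(-\rho)^k(\ln\psi)^{(k)}=(k-1)!\left(\kappa+\tfrac12\right)+\frac{k!}2\int_0^\infty\frac{\chi(\rho v)\,dv}{(1+v)^{k+1}} \tag{A.3}$$

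decreases in $\rho$ for each $k\ge1$, and that $\kappa+\frac12<\alpha_1<\kappa+1$.

*Continuous cases.* Regard $U=e^{\kappa u}|c(u)|$ as a function of $V(u)$, for $u$ between $0$ and $L$. By equation A.2, $T$ is a positive multiple of $\int_0^FU(E+v)v^{-1/2}dv$, where $F=\rho-1-\ln\rho$ at $\rho=1+c(L)(E_0-E)$. Since $F$ decreases in $E$, so does $T$ whenever $U$ decreases in $|u|$. This holds for $L>0$ if $\kappa\le0$, for $L<0$ if $\kappa\ge-1$, and for every $\kappa$ if $|L|$ is small.

*Thresholds.* Since $dm/dE=c(m)$, equation 3.1 gives

$$T'(E)=\frac{b^p}{\sqrt n}e^{\kappa m}c(m)^2(H-1),\qquad H=-\int_m^Le^{\kappa(l-m)}\frac{c(l)^2}{c(m)^2}\,\psi'(\rho)\,dl. \tag{A.4}$$

The step size enters $H$ only as a limit of integration. Now $\psi'=-\alpha_1\psi/\rho$ is negative for $\kappa>0$ and positive for $\kappa<-1$. In both remaining cases, therefore, $H$ increases strictly with $|L|$ at fixed $m$. The values of $|L|$ that produce a jump thus form an open half-line, provided that $H$ ever exceeds 1.

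For $\kappa>0$ and $L>0$, the integrand grows exponentially in $l$, so it does. For $\kappa<-1$, put $L=m-d$ and $l=m-v$, and let $m\to-\infty$. Both $\rho$ and $c(l)/c(m)$ tend to $e^{-v}$, so

$$H\to\int_0^de^{-(\kappa+2)v}\psi'(e^{-v})\,dv\ge|\kappa+1|\int_0^d\frac{V'(v)\,dv}{\sqrt{2V(v)}}=|\kappa+1|\sqrt{2V(d)}.$$

This exceeds 1 for large $d$. Result 4 follows, and with it Result 3(a) and the existence of $r_c$.

**A.4 Uniqueness of the Jump and Bounds on the Threshold (Result 3(b)).** Now $\kappa=1/2$, $L=2\ln r$, and $\rho\ge1$. The expansion

$$\ln\psi(1+v)=-\tfrac76v+\tfrac{11}{18}v^2-\tfrac{169}{405}v^3+\cdots$$

and equation A.3 give $1<\alpha_1\le\frac76$, $0<\alpha_2\le\frac{11}9$, and $0<\alpha_3\le\frac{338}{135}$. Put $B=-\rho^2\psi'=\alpha_1/\sqrt M$. Then

$$-\frac{\rho B'}B=\alpha_1+\frac{\alpha_2}{\alpha_1}-2,\qquad \frac{\rho^2\psi'''}{\psi'}=\alpha_1^2+3\alpha_2+\frac{\alpha_3}{\alpha_1}.$$

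Both right-hand sides are convex in $\alpha_1$. Inserting the upper bounds on $\alpha_2$ and $\alpha_3$, and evaluating at $\alpha_1=1$ and $\alpha_1=7/6$, we obtain

$$\tfrac76\rho^{-2/9}\le B\le\tfrac76,\qquad 0<\rho^2\psi'''/\psi'\le7.2. \tag{A.5}$$

*One jump.* We first show that $T'''<0$ wherever $T'=0$. Define

$$A_k=(-1)^k\int_m^Le^{l/2}c(l)^{k+1}\psi^{(k)}(\rho)\,dl,\qquad g_k=e^{m/2}c(m)^k,\qquad q=c(m)-1>0.$$

Thus $T=bA_0/\sqrt2$. The derivatives in $E$ are

$$A_k'=A_{k+1}-|\psi^{(k)}(1)|\,g_{k+2},\qquad g_k'=(\tfrac12-kq)g_{k+1},\qquad q'=-q(1+q)^2.$$

Using $\psi'(1)=-7/6$ and $\psi''(1)=31/12$, we find

$$A_0'=A_1-g_2,\qquad A_0''=A_2-(\tfrac53-2q)g_3,\qquad A_0'''=A_3-(\tfrac{41}{12}-4q+8q^2)g_4. \tag{A.6}$$

Change variables to $\eta=(l-E)c(m)=1+(1+q)(l-m)$, so that $c(l)/c(m)=\rho/\eta$. Then

$$\frac{A_1}{g_2}=\int\omega\,d\eta,\qquad \frac{A_3}{g_4}\le7.2\int\frac{\omega}{\eta^2}\,d\eta,\qquad \omega=\frac{e^{(l-m)/2}B}{(1+q)\eta^2}\le\frac{7e^{(\eta-1)/2}}{6(1+q)\eta^2}.$$

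If $T'=0$, then $\int\omega=1$. The inequality $\eta^{-2}\le\frac19+(\eta^{-2}-\frac19)_+$ now gives

$$\frac{A_3}{g_4}\le0.8+\frac{8.4}{1+q}\left(I_4-\frac{I_2}9\right),\qquad I_k=\int_1^3e^{(\eta-1)/2}\eta^{-k}d\eta. \tag{A.7}$$

Integration by parts gives $kI_{k+1}=1-e/3^k+I_k/2$. Also $I_1\ge\int_1^3\frac{1+\eta}{2\eta}d\eta=1+\frac12\ln3$. Therefore

$$I_4-\frac{I_2}9=\frac{25}{72}+\frac e{648}-\frac{5I_1}{144}<0.298,$$

and so $A_3/g_4<0.8+2.51(1-q+q^2)$. Equation A.6 yields

$$-A_0'''/g_4>0.106-1.49q+5.49q^2>0,$$

since the quadratic has negative discriminant.

For each $E>0$, section A.3 provides a unique $L^*(E)>m$ at which $H=1$, and $T'(E)>0$ exactly when $L>L^*(E)$. Since $\partial_LA_0'>0$, the function $L^*$ is smooth. At any critical point its second derivative is $-A_0'''/\partial_LA_0'>0$. Thus $L^*$ has no local maximum, and $\{E:L^*(E)<L\}$ is an interval.

For $r>r_c$, it follows that $T$ decreases, then increases, then decreases. A maximizer of $Q_t$ lies on one of the two decreasing branches, each of which has a continuous inverse. The response is monotonic, so it changes branch exactly once. At that time $\Sigma(t_*)$ has exactly two points.

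*Bounds.* With $\mu=1-e^{-m}$ and $v=l-m$, equation A.4 becomes

$$H=\int_0^{L-m}e^{v/2}\left(\frac\mu{\mu+v}\right)^2B(\rho)\,dv,\qquad \rho=\frac{\mu+v}{1-e^{-m-v}}\le1+v. \tag{A.8}$$

Suppose $\mu\le\nu$ and $L-m\le d$. Bounding $B$ by $7/6$ and $e^{v/2}$ by its chord gives

$$H\le\frac76\left[\frac{\nu d}{\nu+d}+\frac{e^{d/2}-1}d\,\nu^2\left(\ln\frac{\nu+d}\nu-\frac d{\nu+d}\right)\right].$$

Take $L=2.8$. On the ranges $m\le0.8$, $0.8\le m\le1.4$, and $m\ge1.4$, we may use $(\nu,d)=(0.551,2.8)$, $(0.754,2)$, and $(1,1.4)$. The resulting bounds are below $0.92$, $0.97$, and $0.93$. Hence $r_c\ge e^{1.4}>4$.

Next take $m=\ln6$ and $L=m+2.8<\ln100$. By equation A.5,

$$H\ge\frac76\int_0^{2.8}e^{v/2}(1+1.2v)^{-2}(1+v)^{-2/9}\,dv.$$

The integrand is log convex, so the midpoint rule underestimates the integral. Its values at $v=0.2,0.6,\ldots,2.6$ exceed $0.690$, $0.410$, $0.291$, $0.230$, $0.195$, $0.175$, and $0.162$. Thus $H>\frac76(0.4)(2.153)>1$, and $r_c<10$.

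**A.5 Duration of the Jump (Result 3(c)).** The uniformity in Result 1 gives $\epsilon i_\pm\to t_*$. It also shows that every limit of the posterior at step $i_+$ is supported on $\{\sigma_-,\sigma_+\}$. By the definition of $i_+$, the weight of $\sigma_-$ in such a limit is at least $\delta/(\sigma_+-\sigma_-)$.

Since $i_+$ is a stopping time, the next $k$ samples are independent of the past and have scale $b$. For fixed $k$, the diffusion during these steps vanishes as $\epsilon\to0$. The likelihood is positive and continuous in $\sigma$, so the $k$ updates converge to Bayes's rule for the two fixed hypotheses $\sigma_\pm$.

Under that rule, the log odds of $\sigma_-$ gain a sum of $k$ independent, identically distributed terms with mean $K_b(\sigma_+)-K_b(\sigma_-)>0$. The law of large numbers now gives

$$\lim_{k\to\infty}\limsup_{\epsilon\to0}P(i_--i_+>k)=0.$$

**A.6 Large Steps (Result 3(d)).** For $p=1$, multiplying all scales and times by a common factor multiplies the action by that factor. We may therefore set $\sigma_{high}=1$. For the downward step, equation 3.1 reads

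$$T=\int_m^L\frac{e^{(l-L)/2}\,dl}{(l-E)\sqrt{2M(\rho)}},\qquad l-E=l-m+1-e^{-m}.$$

Here $\rho\ge l-E$, $1\le M\le2$, and $M\to2$ as $\rho\to\infty$. Put $d=L-m$. Uniformly for $m\ge1$, $T$ lies within constant factors of $\min(d,1/d)$, and $T\sim1/d$ as $d\to\infty$. For $m\le1$ we have $l-E\ge l/2$, and splitting the integral at $l=2$ gives

$$T=\frac{1+o(1)}L+O\!\left(e^{-L/2}\ln\frac2m\right).$$

Since $dE=(1-e^{-m})dm$, these estimates imply that $\int_E^{E_0}T\sim\ln d$ as $d\to\infty$, uniformly in $m\ge0$.

Let $t=\lambda(\ln L)/L$ with $\frac12\le\lambda\le2$, and let $L\to\infty$. Every solution of $T(E)=t$ is of one of three kinds:

1. $d=O(t)$, in which case $Q_t(E)=o(1)$.
2. $d\sim1/t$, in which case $Q_t(E)\le td-(1+o(1))\ln d\to-\infty$.
3. $m\to0$, in which case $Q_t(E)=(\lambda-1+o(1))\ln L$. The same estimate holds for $Q_t(0)$.

Since $Q_t(E_0)=0$, the second kind is never a maximizer. The maximizer is of the first kind for fixed $\lambda<1$ and of the third kind for fixed $\lambda>1$. The passage between these kinds is a jump, so it is the unique jump of section A.4. This proves equation 3.3. For large $r$, any fixed fraction $\theta$ of the downward step is therefore first covered at $t_*$.

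To cover that fraction, the upward response must reach at least $\sigma=\theta$. The time it takes to reach $\theta$ is given by equation 3.1 with $b=1$ and $m=2\ln\theta$. This time is positive for $r>1/\theta$ and increases with $r$, since only the range of integration changes. Because $t_*\to0$, the ratio of the two times tends to zero.

**A.7 Other Signal Distributions (Result 5).** Set $a=1$ and $b=1/r<\delta$. Then $W$ does not depend on $r$. The convex function $-\ln f(e^v)$ has a finite limit at $-\infty$, so $f$ decreases in $|y|$. Equation 2.3 then gives

$$K_b(\sigma')-K_b(\sigma)\le\ln(\sigma'/\sigma)\quad(\sigma\le\sigma'),\qquad K_b(\sigma)\ge\ln(\sigma/b)-C_f,$$

where $C_f=\ln f(0)-\langle\ln f(y)\rangle$.

Suppose that a minimizer $\gamma$ of $J_t$ ends in $[\delta,1-\delta]$. By section A.1, it stays in $[\delta,1]$. Comparison with the constant path at 1 yields

$$t\ln(1/\delta)\ge W(\gamma(0))+\tfrac12\int_0^t\dot\gamma^2\ge\min\left\{W(1-\delta/2),\ \frac{\delta^2}{8t}\right\},$$

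because $\gamma$ either starts below $1-\delta/2$ or moves by at least $\delta/2$. Hence $t\ge t_0$ for some $t_0>0$ that depends only on $f$ and $\delta$. For large $r$, it follows that $J_t(\gamma)\ge t_0[\ln(\delta r)-C_f]$.

On the other hand, the path that moves at constant speed from 1 to $b$ in time $t_0/2$ and then rests has action at most $1/t_0+(t_0/2)\ln r$. For large $r$ this is smaller, a contradiction. No $\Sigma(t)$ meets $[\delta,1-\delta]$, so the monotonic response crosses that interval in one jump.
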